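# A lower noise threshold for adaptive single-copy stabilizer learning, with a matching fixed-budget converse

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a globally depolarized stabilizer state of $n$ qudits of prime dimension $p$, with pure-state weight $c$. The single-copy update of Bittel, Eisert, Gong, Mele and Schatzki is known to pass from linear to exponential cost at $c=\sqrt{p/(p+1)}$. For every odd $p$ we lower this threshold to $(p^2+1)/(p^2+p)$, which doubles the tolerated noise as $p\to\infty$. Our update makes one efficiently implementable non-Clifford measurement per round. Its mean cost is linear above the new threshold, quadratic at it, and exponential below it. The linear and quadratic upper bounds hold for arbitrary mixed inputs, with stabilizer fidelity in place of $c$. We also prove a converse for all adaptive single-copy protocols, taking $n\to\infty$ before the number of copies grows. In this limit the new update attains the optimal threshold and the optimal rate of exposing stabilizers. The earlier update is optimal for qubits, and among stabilizer measurements in every prime dimension.

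**Keywords.** stabilizer learning; depolarizing noise; single-copy measurements; non-Clifford measurements; phase transitions.

## 1 Introduction

An adaptive learner can approach an unknown stabilizer state one generator at a time, without ever holding two copies. Bittel et al. [1] do this by rotating the measurement frame along the difference of two computational-basis samples. Schubr [2] showed that under global depolarization their process has a sharp transition at $c^2=p/(p+1)$. That theorem concerns a single update rule. It does not say whether another rule can tolerate more noise.

We show that one can whenever $p$ is odd. A difference is useful only if both samples are clean, which accounts for the square in the threshold. We let the current candidate take the place of one sample. The difficulty is to keep the candidate nonorthogonal to the target when the frame moves. We achieve this by measuring only the line through the origin that contains the sample. The coherence left among its $p-1$ nonzero points usually reveals the eigenvalue of a newly exposed stabilizer.

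The argument has three parts. We first compute the transition law of this *line update* and prove a drift inequality for arbitrary inputs. We then derive its three regimes. Finally, we bound the progress that any measurement can extract from one more copy. This bound matches the better of the two updates.

### 1.1 Relationship to earlier work

The walk through neighboring frames, the random choice of slope, and the use of a drift potential followed by shadow validation are due to Bittel et al. [1]. Their tolerant learner treats qubits of stabilizer fidelity above $\sqrt{2/3}$. The exact depolarized chain and its linear, quadratic and exponential regimes are Theorems 3.1 and 5.1 of [2]. Our Lemmas 2.2 and 5.1 extend the rank calculation in [2, Lemma 2.2] by tracking eigenvalues. To our knowledge, no polynomial-time single-copy learner was known at any fixed weight below $\sqrt{p/(p+1)}$.

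Joint measurements on several copies permit efficient agnostic learning at every constant fidelity, for qubits [3] and for pure odd-prime inputs [4]. Bell measurements also recover stabilizer structure under depolarization [5, 6]. Single-copy lower bounds for stabilizer testing appear in [7, 8]. They do not limit partial progress, since the learner of [1] exposes stabilizers well before testing is possible. Advantages of non-stabilizer measurements in state discrimination are studied in [9, 10].

Our converse uses the stabilizer moment formula of Gross, Nezami and Walter [11], likelihood ratios against the maximally mixed state as in [12], and Maurey's sampling argument [13]. Its order of limits is the one used for first-order methods in high-dimensional estimation [14].

### 1.2 The model and main conclusions

Fix a prime $p$ and put $d=p^n$. For a stabilizer state $|s\rangle$, the depolarized input is

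$$\rho_n=c|s\rangle\langle s|+(1-c)I/d,\qquad 0<c\le1. \tag{1}$$

Let $L_s\le\mathbb F_p^{2n}$ be the unsigned stabilizer space of $s$. A stabilizer candidate $\varphi$ *exposes* $k(\varphi,s)=\dim(L_\varphi\cap L_s)$ generators, and $r=n-k$ is the missing rank of [2]. Define

$$c_{\rm S}=\sqrt{\frac p{p+1}},\qquad \gamma_{\rm S}=\frac12\Big(\frac{c^2}{c_{\rm S}^2}-1\Big),\qquad c_{\rm L}=\frac{p^2+1}{p^2+p},\qquad \gamma_{\rm L}=\frac c{c_{\rm L}}-1. \tag{2}$$

By [2], the difference update has threshold $c_{\rm S}$, and above it exposes $\gamma_{\rm S}$ generators per copy. Let $\tau$ be the number of copies the line update uses until its candidate first equals $s$.

**Theorem 1.1 (A lower threshold).** *Let $p$ be odd.*

*(a) Let $\rho$ be any state with $F=\langle s|\rho|s\rangle\ge c_{\rm L}$. From every initial candidate, $\mathbb E\tau\le C_pn^2$. If $F>c_{\rm L}$, then also*

$$\mathbb E\tau\le\frac{n+C_p}{F/c_{\rm L}-1}.$$

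*(b) On input (1), with $c$ fixed and initial missing rank $n$, the regimes are as follows.*

| Noise regime | Condition | $\mathbb E\tau$ |
|---|---|---|
| Supercritical | $c>c_{\rm L}$ | $n/\gamma_{\rm L}+O(1)$ |
| Critical | $c=c_{\rm L}$ | $\Theta(n^2)$ |
| Subcritical | $c<c_{\rm L}$ | $e^{\Theta(n)}$ |

The inequality $c_{\rm L}<c_{\rm S}$ is equivalent to $2p^2+1<p^3$, so it holds for every odd prime. The threshold falls from about $0.866$ to $0.833$ for $p=3$, and from $0.913$ to $0.867$ for $p=5$. Between the two thresholds, an exponential cost becomes linear. Even without noise, the leading copy count falls from $2pn$ to $(p^2+1)n/(p-1)$. Corollary 4.2 turns part (a) into a polynomial-time learner of the closest stabilizer state.

For the converse, a *$T$-copy protocol* applies a POVM to each of $T$ copies in turn and outputs a stabilizer state $\varphi$. Each POVM may depend on all earlier outcomes. Classical memory and computation are unlimited. In a *stabilizer protocol*, every POVM element is a nonnegative combination of stabilizer-state projectors. This covers Clifford circuits with stabilizer ancillas, Pauli measurements and feed-forward. Set

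| Protocol class | $p=2$ | $p$ odd |
|---|---|---|
| Stabilizer protocols | $\gamma=\gamma_{\rm S}$ | $\gamma=\gamma_{\rm S}$ |
| All protocols | $\gamma=\gamma_{\rm S}$ | $\gamma=\gamma_{\rm L}$ |

**Theorem 1.2 (Optimal rate and threshold).** *Fix $p$, $c$ and one of the two classes, and let $s$ in (1) be uniformly random. With suprema over the $T$-copy protocols in the class,*

$$\lim_{T\to\infty}\frac1T\,\limsup_{n\to\infty}\ \sup\ \mathbb E\,k(\varphi,s)=\max(\gamma,0). \tag{3}$$

*If $\gamma<0$, there is $\theta=\theta(p,c)>0$ such that, for all $T$ and $j$,*

$$\limsup_{n\to\infty}\ \sup\ \mathbb P\big(k(\varphi,s)\ge j\big)\le\theta^{-2}e^{-\theta j}. \tag{4}$$

The right side of (4) does not depend on $T$. Sections 2–4 prove Theorem 1.1, and Sections 5–7 prove Theorem 1.2.

## 2 Stabilizer geometry and the line update

### 2.1 Labels, supports and moments

Let $\omega=e^{2\pi i/p}$. For $P=(u,w)\in\mathbb F_p^{2n}$, let $W(P)$ be $X(u)Z(w)$ times a phase chosen so that $W(P)^p=I$. Unsigned stabilizer spaces are the Lagrangian subspaces of $\mathbb F_p^{2n}$. They carry the metric $n-\dim(M\cap M')$.

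We use the standard description of supports [2, Lemma 2.1]. The computational-basis distribution of $s$ is uniform on a coset $z+A$. Here $A$ is the $X$-projection of $L_s$, and the diagonal labels in $L_s$ are the $(0,w)$ with $w\in A^\perp$. Let $G(\varphi,s)$ be the indicator that $\langle\varphi|s\rangle\ne0$, and put

$$\xi_v(s)=d\,|\langle v|s\rangle|^2$$

for any vector $v$. Moving $\varphi$ to $|0\rangle$ by a Clifford shows that

$$\xi_\varphi(s)=p^{k(\varphi,s)}G(\varphi,s). \tag{5}$$

Norms of functions of $s$ refer to the uniform measure on stabilizer states.

**Lemma 2.1 (Moments).** *Let $s$ be uniform.*

*(i) For Hermitian $B$, the function $Q_B(s)=d\langle s|B|s\rangle-\operatorname{tr}B$ satisfies $\|Q_B\|_2\le\|B\|_{\rm HS}$.*

*(ii) For each integer $t\ge1$, $\mathbb E\xi_v^t\le C_{p,t}\|v\|^{2t}$ and $\mathbb Ep^{tk(\varphi,s)}\le C_{p,t}$.*

*(iii) A fixed isotropic space of dimension $j$ lies in $L_s$ with probability $\prod_{i=0}^{j-1}(p^{n-i}+1)^{-1}$.*

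*Proof.* By [11, Theorem 5.3],

$$\mathbb E\,(|s\rangle\langle s|)^{\otimes t}=\frac{1}{d\prod_{i=0}^{t-2}(d+p^i)}\sum_{\mathcal T}R_{\mathcal T},\qquad R_{\mathcal T}=\Big(\sum_{(x,y)\in\mathcal T}|x\rangle\langle y|\Big)^{\otimes n}.$$

The sum runs over the stochastic Lagrangian subspaces of $\mathbb F_p^{2t}$, a family independent of $n$. Each has dimension $t$ and is self-orthogonal for the form $x\cdot x'-y\cdot y'$. For $t=2$ the operators are the identity and the swap, which gives (i).

Choose $t$ coordinates that parametrize $\mathcal T$. An element of $\mathcal T$ supported on them is orthogonal to all of $\mathcal T$ and hence vanishes. So the other $t$ coordinates parametrize $\mathcal T$ too. Cauchy–Schwarz between the two sets of coordinates gives $|\langle v|^{\otimes t}R_{\mathcal T}|v\rangle^{\otimes t}|\le\|v\|^{2t}$, and the first bound in (ii) follows. Since $\mathbb P(G=1\mid L_s)=p^{-k}$, we have $\mathbb Ep^{tk}=\mathbb E\xi_\varphi^{t+1}$, which gives the second.

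There are $\prod_{i=1}^n(p^i+1)$ Lagrangians. Those containing the given space correspond to the Lagrangians on $n-j$ qudits. This proves (iii). □

### 2.2 One adaptive round

From here through Section 4, $p$ is odd. Represent each line in $\mathbb F_p^n$ by the vector $u$ whose first nonzero coordinate is $u_i=1$. For $a,b\in\mathbb F_p$, put

$$\Pi_u=\sum_{j\ne0}|ju\rangle\langle ju|,\qquad |u,a,b\rangle=p^{-1/2}\sum_{j\in\mathbb F_p}\omega^{aj^2+bj}|ju\rangle.$$

The learner stores a Clifford frame $C$, and its candidate is $C^\dagger|0\rangle$. A round proceeds as follows.

1. Apply $C$ to one fresh copy and measure the projectors $\{|0\rangle\langle0|\}\cup\{\Pi_u\}_u$. On outcome $0$, keep $C$ and end the round.
2. On outcome $u$, apply a linear Clifford $U_u$ that sends each $|ju\rangle$ to $|je_i\rangle$.
3. Draw $a\in\mathbb F_p$ uniformly. Measure qudit $i$ in the basis $p^{-1/2}\sum_j\omega^{aj^2+bj}|j\rangle$, $b\in\mathbb F_p$.
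4. Replace $C$ by $U_{a,b}U_uC$, where the one-qudit Clifford $U_{a,b}$ sends the observed basis vector to $|0\rangle$.

In the old frame, the new candidate is $|u,a,b\rangle$, and its POVM element is $p^{-1}\Pi_u|u,a,b\rangle\langle u,a,b|\Pi_u$. The rule does not use the noise level. Only the measurement in step 1 is non-Clifford. To perform it, divide the basis label by its first nonzero coordinate, write the result in an ancilla register, uncompute the scratch space, and measure that register. This takes $O_p(n)$ reversible gates.

**Lemma 2.2 (Rank and overlap change).** *Let the target have support $z+A$. When the candidate changes from $|0\rangle$ to $|u,a,b\rangle$, the pair $(r,G)$ changes as follows.*

*(i) If $u\notin A$, then $r$ increases by one. The new $G$ is one exactly when the line $\mathbb F_pu$ meets $z+A$.*

*(ii) If $u\in A$, then $r$ decreases by one for a single slope $a=a_u$ and is otherwise unchanged. If $G=0$, it stays zero. If $G=1$, the target restricted to the line is proportional to $|u,a_u,b_u\rangle$ for some $b_u$, and $G$ becomes zero exactly when $a=a_u$ and $b\ne b_u$.*

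*Proof.* The new unsigned space is $\{(ju,w):w\cdot u=2aj\}$. If $u\notin A$, its intersection with $L_s$ consists of the $(0,w)$ with $w\in A^\perp\cap u^\perp$, so one dimension is lost. The line meets $z+A$ in at most one point, so the overlap involves no cancellation.

If $u\in A$, all old diagonal labels survive. The vectors $w$ with $(u,w)\in L_s$ form a coset of $A^\perp$, on which $w\cdot u$ has a constant value $2a_u$. A dimension is therefore gained exactly when $a=a_u$.

If $G=0$, the line misses the support. If $G=1$, a stabilizer $\omega^eX(u)Z(w)$ relates the amplitudes by $s_{(j+1)u}=\omega^{e+2a_uj}s_{ju}$. Hence $s_{ju}=\omega^{a_uj^2+b_uj}s_0$ for some $b_u$. The new overlap is proportional to $\sum_j\omega^{(a_u-a)j^2+(b_u-b)j}$, which vanishes exactly in the stated case. □

## 3 The exact chain and a drift inequality

**Theorem 3.1 (Exact transition law).** *On input (1), the pair $(r,G)$ is a Markov chain. With $\eta_r=p^{r-n}-p^{-n}$, its non-holding transitions are the following.*

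| From | To | Probability |
|---|---|---|
| $(r,1)$ | $(r-1,1)$ | $[c(p-1)(1-p^{-r})+(1-c)\eta_r]/p^2$ |
| $(r,1)$ | $(r-1,0)$ | $[c(1-p^{-r})+(1-c)(p-1)\eta_r]/p^2$ |
| $(r,1)$ | $(r+1,1)$ | $(1-c)(1-p^{r-n})$ |
| $(r,0)$ | $(r+1,1)$ | $c+(1-c)(p-1)p^{r-n}$ |
| $(r,0)$ | $(r+1,0)$ | $(1-c)(1-p^{r+1-n})$ |
| $(r,0)$ | $(r-1,0)$ | $(1-c)\eta_r/p$ |

*The pair $(n,0)$ does not occur, and $\tau$ is the hitting time of $(0,1)$.*

*Proof.* Suppose first that the copy is the pure target. If $G=1$, step 1 returns a line in $A$ with probability $1-p^{-r}$, and otherwise returns $0$. The slope is $a_u$ with probability $1/p$. Given this slope, the outcome is $b_u$ with probability $\|\Pi_u|u,a_u,b_u\rangle\|^2=(p-1)/p$. If $G=0$, step 1 returns a line outside $A$ that meets $z+A$.

For the maximally mixed state, step 1 returns the line of a uniform vector, and $a,b$ are uniform. This vector lies in $A\setminus\{0\}$ with probability $\eta_r$. When $G=0$, its line meets $z+A$ with probability $(p-1)p^{r-n}$. Lemma 2.2 now gives the table. The last assertion follows from (5) and the fact that $r=n$ means full support. □

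Put $\beta=1/c_{\rm L}$, so that $1<\beta\le6/5$ and $\beta(1+p^{-2})=1+p^{-1}$. Our potential is

$$V=r+\beta(1-G).$$

Its increments satisfy $|\Delta V|\le1$. Expectations of increments below are conditional on the history. On input (1), the table gives, for both values of $G$,

$$\mathbb E\,\Delta V=-\gamma_{\rm L}+O_p(p^{-r}+p^{r-n}). \tag{6}$$

Call the transitions $(r,1)\to(r-1,1)$ and $(r,0)\to(r+1,1)$ *favorable*. From rank $r$, at most $r+2$ consecutive favorable transitions reach the target.

**Proposition 3.2 (Drift for arbitrary inputs).** *For any input $\rho$, with $F=\langle s|\rho|s\rangle$,*

$$\mathbb E\,\Delta V\le1-\beta F+\beta p^{-r/2}. \tag{7}$$

*If $F\ge c_{\rm L}$, every transition before $\tau$ is favorable with conditional probability at least a constant $q=q(p)>0$.*

*Proof.* Work in the current frame. If $G=0$, the projectors $\Pi_u$ of the lines meeting $z+A$ sum to an operator that dominates $|s\rangle\langle s|$. Each such line gives a favorable transition, with $\Delta V=1-\beta$. Both claims follow. At $(0,1)$, inequality (7) is trivial.

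Now let $G=1$ and $r\ge1$. For $u\in A$, let $s_u$ be the normalization of $\Pi_us$, and let $\Pi$ be the sum of $|s_u\rangle\langle s_u|$ over the lines in $A$. The drift is the expectation in $\rho$ of an operator that is block diagonal for the measurement in step 1. It vanishes on $|0\rangle$ and is the identity on lines outside $A$. On a line in $A$, Lemma 2.2 shows that it equals

$$\frac1p\Big[(\beta-1)\Pi_u-\beta\,\frac{p-1}p\,|s_u\rangle\langle s_u|\Big].$$

The eigenvalue on $s_u$ is $\beta/p^2-1/p=1-\beta$. The other eigenvalues are $(\beta-1)/p\le1$. Hence the whole operator is at most $I-\beta\Pi$.

The range of $\Pi$ contains the normalization of $|s\rangle-|0\rangle\langle0|s\rangle$, whose trace distance from $s$ is $p^{-r/2}$. Thus $\operatorname{tr}(\rho\Pi)\ge F-p^{-r/2}$, which proves (7). The favorable probability is $(p-1)p^{-2}\operatorname{tr}(\rho\Pi)$. For $F\ge c_{\rm L}$ it is at least $(p-1)p^{-2}(5/6-3^{-1/2})>0$. □

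## 4 Three regimes and finite-confidence budgets

The boundary term in (7) has bounded total cost, even at the threshold.

**Lemma 4.1 (Boundary occupation).** *If $F\ge c_{\rm L}$, then $\mathbb E\sum_{t<\tau}p^{-r_t/2}\le C_p$.*

*Proof.* A favorable transition has $|\Delta V|\ge\beta-1$. Before $\tau$ we therefore have $\mathbb E(\Delta V)^2\ge\sigma^2:=q(\beta-1)^2$. Put $a=\frac12\log p$. For $|x|\le1$, Taylor's theorem gives $e^{-ax}\ge1-ax+\frac12a^2e^{-a}x^2$. By (7),

$$\mathbb E\,\Delta e^{-aV}\ge e^{-aV}\big(\tfrac12a^2e^{-a}\sigma^2-a\beta p^{-r/2}\big).$$

Choose $r_0$ and $\epsilon>0$, depending only on $p$, so that the bracket is at least $\epsilon$ for $r>r_0$. At the other ranks the left side is at least $-1$.

Let $N$ count the times $t<\tau$ with $r_t\le r_0$. From any such time, the target is reached within $r_0+2$ rounds with probability at least $q^{r_0+2}$. Hence $\mathbb EN\le(r_0+2)q^{-r_0-2}$. Since $0\le e^{-aV}\le1$, summing increments up to $\tau\wedge T$ and letting $T\to\infty$ gives

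$$\epsilon\,\mathbb E\sum_{t<\tau}e^{-aV_t}\le1+(1+\epsilon)\,\mathbb EN.$$

Finally, $p^{-r/2}\le e^{a\beta}e^{-aV}$. □

*Proof of Theorem 1.1.* (a) Summing (7) and using Lemma 4.1 gives $(\beta F-1)\mathbb E(\tau\wedge T)\le n+C_p$. This is the linear bound. For the quadratic bound, put $Y=n+2-V\in[0,n+2]$. Before $\tau$,

$$\mathbb E\,\Delta(Y^2)\ge\sigma^2-2\beta(n+2)p^{-r/2}.$$

Summation gives $\sigma^2\mathbb E\tau\le(n+2)^2+O_p(n)$.

(b) Here $F\ge c$ and $V_0=n$. Suppose that $c>c_{\rm L}$, and take $\theta=\gamma_{\rm L}/2$. From (7) and $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E\,\Delta e^{\theta(V-n)}\le-\theta^2e^{\theta(V-n)}+O(p^{-r/2}).$$

Since $p^{r-n}\le e^{\theta(V-n)}$, summation gives $\mathbb E\sum_{t<\tau}p^{r_t-n}=O(1)$. Both errors in (6) thus have bounded sums, and optional stopping yields $n=\gamma_{\rm L}\mathbb E\tau+O(1)$.

For the remaining regimes, consider the band $n/4\le V\le3n/4$. The drift there is $-\gamma_{\rm L}+O(p^{-n/4})$. Before reaching the target, $V$ must visit $(n/2-1,n/2]$.

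At criticality, $(V-n/2)^2$ has mean increment at most $2$ in the band for large $n$. Leaving the band after such a visit therefore takes mean time $\Omega(n^2)$. Part (a) supplies the upper bound.

If $c<c_{\rm L}$, then $e^{-\theta V}$ is a supermartingale in the band for a small fixed $\theta>0$ and large $n$. From $(n/2-1,n/2]$, the next exit is at the bottom with probability at most $e^{-\theta(n/4-1)}$. A union bound over starting times gives

$$\mathbb P(\tau\le T)\le Te^{-\theta(n/4-1)},$$

so $\mathbb E\tau\ge e^{\Omega(n)}$. By Theorem 3.1, favorable transitions before $\tau$ have probability at least $c(p-1)^2/p^3$. At most $n+2$ in succession suffice, so $\mathbb E\tau\le e^{O(n)}$. □

**Corollary 4.2 (Learning the closest stabilizer).** *Fix an odd prime $p$ and $F_0>c_{\rm L}$, and let $0<\delta\le1/2$. Every state of stabilizer fidelity at least $F_0$ has a unique closest stabilizer state. It can be found with probability at least $1-\delta$, in polynomial time, from $O(n\log(1/\delta))$ single-copy measurements. For $F_0=c_{\rm L}$ the same holds with $O(n^2\log(1/\delta))$ measurements.*

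*Proof.* Let $s$ be an optimizer; its fidelity is at least $5/6$. By (5), any other stabilizer state has squared overlap at most $1/p$ with $s$. The sum of their projectors has norm at most $1+p^{-1/2}$, so the other state has fidelity below $3/4$.

Let $M$ be the bound on $\mathbb E\tau$ from Theorem 1.1(a) at fidelity $F_0$. By Markov's inequality, each run of $\lceil2M\rceil$ rounds visits $s$ with conditional probability at least $1/2$. Thus $N=O(M\log(1/\delta))$ rounds list $s$ except with probability $\delta/2$.

We select from the list using classical shadows [15]. Measure a fresh copy in a uniformly random stabilizer basis, with outcome $\chi$. The estimator $(d+1)|\langle\varphi|\chi\rangle|^2-1$ is unbiased for $\langle\varphi|\rho|\varphi\rangle$. Its variance is $O_p(1)$, by Lemma 2.1(ii) with $t=3$ and Hölder's inequality. Medians of means over $O(\log(N/\delta))$ copies estimate every listed fidelity within $1/24$, except with probability $\delta/2$. The largest estimate then identifies $s$. Frames and overlaps are computed in polynomial time from stabilizer tableaux. □

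## 5 One copy of a random extension

We now allow every prime $p$ and turn to Theorem 1.2. In this section the target is known inside a stabilizer code and is otherwise uniform. We bound what one measurement outcome can add to that knowledge. Section 6 reduces general protocols to this situation.

### 5.1 Blocks and reductions

A *block* of size $m$ is a Clifford image of $K=|0\rangle^{\otimes(n-m)}\otimes\mathbb C^{p^m}$. In these coordinates, its *sectors* are the spaces $|y\rangle\otimes\mathbb C^{p^m}$ with $y\in\mathbb F_p^{n-m}$. Write $\Pi_K$ for its projector and $H$ for the space of diagonal labels on the first $n-m$ qudits.

Call $s$ *regular* if $L_s\cap H=0$. By Lemma 2.1(iii), this fails with probability at most $p^{-m}$. A regular state has the form

$$|s\rangle=p^{-(n-m)/2}\sum_y|y\rangle|\psi_y\rangle$$

with unit stabilizer vectors $\psi_y$. We call the state $\psi=\psi_0$ its *reduction*. Conditioning on $\psi$ always includes regularity.

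The reduction of a Lagrangian $L$ is $((L\cap H^\perp)+H)/H$, where $\perp$ is symplectic. If $H\le L_\varphi$ and $s$ is regular, then $k(\varphi,s)$ is the intersection dimension of the two reduced Lagrangians. For $v\in K$, we have $\xi_v(s)=p^m|\langle v|\psi\rangle|^2$. Both are functions of $\psi$.

Given $\psi$, the law of $s$ is invariant under diagonal Cliffords on the register $y$. It is also invariant under Paulis controlled by a linear function of $y$. If $y\notin\mathbb F_pz$, choose this function to vanish at $z$ and equal one at $y$, and choose the Pauli uniformly. This gives

$$p^m\,\mathbb E\big[|\psi_y\rangle\langle\psi_y|\ \big|\ \psi,\psi_z\big]=I\qquad(y\notin\mathbb F_pz). \tag{8}$$

By Clifford symmetry, all reductions have equally many regular extensions. The conditional law can therefore be generated by adding one qudit at a time. A single step is

$$|\psi^+\rangle=p^{-1/2}\sum_{j=0}^{p-1}g^j\,|0\rangle|\psi\rangle,\qquad g=\omega^b\,W(1,a)\otimes W(P), \tag{9}$$

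with $a,b\in\mathbb F_p$ and $P\in\mathbb F_p^{2m}$ independent and uniform. Indeed, every regular one-qudit extension is fixed by exactly $p^m$ such operators $g$, and each of them determines it through (9).

**Lemma 5.1 (One added qudit).** *Let $\psi$ have support $z+A$. Put $k=m-\dim A$ and $G_x=\mathbf 1[x\in z+A]$. Let $k^+$ and $G^+$ be the values of $k$ and $G$ for the pair $(|+\rangle|x_0\rangle,\psi^+)$. Then $|k^+-k|\le1$, and the following hold.*

*(i) Under the law (9), $\mathbb P(k^+\ne k-1)=p^{-k}$ and $\mathbb EG^+\le G_{x_0}+p^{1-k}$.*

*(ii) Let $v=\sum_{j\ne0}|j\rangle|v_j\rangle$ be a unit vector, and put $\pi=\sum_{j,x}|v_{j,x}|^2G_x$. Under the law tilted by the density $p^{m+1}|\langle v|\psi^+\rangle|^2$,*

$$\mathbb E(k^+-k)=(1+1/p)\pi-1,\qquad \mathbb EG^+\le1-\pi/p^2.$$

*If only one $v_j$ is nonzero, then $\mathbb EG^+\le1-\pi(p-1)/p^2$.*

*Proof.* Let $u$ be the $X$-part of $P$. Sector $j$ of $\psi^+$ is supported on $z+ju+A$. Measure the added qudit in the $X$ basis and the others in the computational basis. The support in this basis has size $p^{m+1-k^+}$. If $u\notin A$, the $p$ cosets are disjoint, the size is $p^2|A|$, and $k^+=k-1$.

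If $u\in A$, take a stabilizer $g'$ of $\psi$ with $X$-part $-u$. For some $i$ independent of $a$ and $b$, the operator $Z^i\otimes g'$ commutes with $g$ and so fixes $\psi^+$. Its product with $g$ is proportional to $W(1,a+i)\otimes Z(w)$ for some $w$. Each outcome $x\in z+A$ therefore leaves the added qudit in an eigenvector of $W(1,a+i)$. Thus $k^+=k+1$ if $a=-i$, and $k^+=k$ otherwise. Changing $b$ applies a power of $Z$ to the added qudit. So when $a=-i$, at most one value of $b$ gives $G^+=1$.

In (i), $u$ is uniform. If $G_{x_0}=0$, then $G^+=1$ requires $x_0\in z+ju+A$ for some $j\ne0$. This proves (i).

For (ii), write $\langle v|\psi^+\rangle=\sum_{j\ne0}\omega^{bj}\mu_j$. Here $\mu_j$ is independent of $b$, and $|\mu_j|^2=|\langle v_j|W(P)^j|\psi\rangle|^2/p$. The mean of the density over $b$ is $p^{m+1}\sum_j|\mu_j|^2$, which does not involve $a$. Hence $a$ remains uniform and independent of $P$. Averaging over the $Z$-part of $P$ shows that $u$ has probability $\sum_{j,x}|v_{j,x}|^2|\langle x-ju|\psi\rangle|^2$. Therefore $\mathbb P(u\in A)=\pi$, and the formula for the mean follows.

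Given $a$ and $P$, Cauchy–Schwarz bounds the probability of each $b$ by

$$\frac{\big|\sum_{j\ne0}\omega^{bj}\mu_j\big|^2}{p\sum_{j\ne0}|\mu_j|^2}\le\frac{p-1}p.$$

With a single nonzero term, this probability is $1/p$. The event $k^+=k+1$ has probability $\pi/p$, so both bounds on $G^+$ follow. □

### 5.2 A family of test functions

Let $\lambda=1+1/p$. We treat two cases together.

- **Case L.** The prime $p$ is odd and measurements are arbitrary. Put $\gamma=\gamma_{\rm L}$, $\zeta=1/p^2$ and $\beta=1/c_{\rm L}=\lambda/(1+\zeta)$.
- **Case S.** Either $p=2$, or all outcome vectors are stabilizer states. Put $\gamma=\gamma_{\rm S}$, $\zeta=(p-1)/p^2$ and $\beta=c\lambda$. Assume $c(1+\zeta)\ge1$; Section 7 removes this restriction.

In both cases set $\alpha=\beta c-\gamma$. Then $\alpha=1$ in case L and $\alpha=1+\gamma$ in case S. Also $\alpha,\beta\in[0,2]$ and $|\gamma|\le1$.

**Lemma 5.2 (Parameter inequalities).** *There are $t_1\in[0,1]$ and $t_2\in[0,c]$ such that, for all $\pi\in[0,1]$,*

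$$c\lambda\pi-1+\alpha\le\gamma+t_1\beta\pi+(1-t_1)\alpha, \tag{10}$$

$$c\lambda\pi-1+\beta c(1-\zeta\pi)\le\gamma+t_2\beta\pi+(c-t_2)\alpha, \tag{11}$$

$$c\lambda-2+\max(\alpha,\beta)\le\gamma+\alpha. \tag{12}$$

*Proof.* In case L take $t_1=\min(1,\beta c)$ and $t_2=c$. Then (11) is an identity. At $\pi=0$, (10) says $t_1\le\beta c$. At $\pi=1$ it says $c\beta\zeta\le t_1(\beta-1)$. This holds because $c\le t_1$ and $\beta\zeta\le\beta-1$, the latter being equivalent to $p+1\le p(p-1)$. Inequality (12) reads $\beta(1+c\zeta)\le2$, and its left side is at most $\lambda$.

In case S take $t_1=1$ and $t_2=1-c\zeta$. Then (10) is an identity, and the coefficients of $\pi$ in (11) agree. What remains of (11) is $c\lambda\le(1+\zeta)(1+c^2\lambda)/2$. This follows from $1+c^2\lambda\ge2c\sqrt\lambda$ and

$$(1+\zeta)^2>1+2\zeta\ge\lambda. \tag{13}$$

Finally, (12) follows from $c\lambda-2\le-1/2\le\gamma$ and $\lambda(2c-c^2)\le2$. □

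Fix $0<\theta\le1/2$. A *test* is the constant function $\theta^{-2}$, or a function

$$\Psi(s)=e^{\theta k(\varphi,s)}(1+\theta J),\qquad J=\alpha\quad\text{or}\quad J=\beta G(\varphi,s),$$

where $\varphi$ is a stabilizer state. A *mixture* is a convex combination of tests. Nonconstant tests are at most $2p^{k(\varphi,s)}$, so every moment of a test is bounded uniformly in $n$. Put

$$\ell_v=1-c+c\,\xi_v,\qquad \kappa=\max(1,\,1+\theta\gamma+C_0\theta^2),$$

where $C_0$ is a sufficiently large constant depending only on $p$.

**Proposition 5.3 (One-copy bound on a block).** *Let $K$ be a block, $v$ a unit outcome vector allowed in the case at hand, and $\Psi$ a test. There are a mixture $\bar\Psi$ and a function $\mathcal E$ such that, on regular states,*

$$\mathbb E[\ell_v\Psi\mid\psi]\le\kappa\bar\Psi+\mathcal E,\qquad \|\mathcal E\|_2\le C_{p,\theta}\|\Pi_Kv\|.$$

*Proof.* Let $\varphi$ be the state of the test; for the constant test take any stabilizer state in $K$. The sectors met by $\varphi$ form a coset of a subspace $S$, and $L_\varphi\cap H$ consists of the labels of $Z(w)$ with $w\in S^\perp$. Put $h=\dim S$. The sectors indexed by $S$ form a block $K'$. Let $\psi'$ be the reduction of $s$ to $K'$. Then $k(\varphi,s)$ is a function of $\psi'$. Let $k$ be the intersection dimension of the reductions of $L_\varphi$ and $L_s$ to $K$.

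*Simplifying $v$.* Put $\epsilon=\|\Pi_Kv\|$. We may assume $\epsilon\le1/(2p)$, since otherwise $\mathcal E$ can absorb the left side. By Lemma 2.1(ii), deleting a component of norm $O(\epsilon)$ and renormalizing changes $\xi_v$ by $O(\epsilon)$ in $L^4$. So we may assume $v\perp K$.

In case S with $h=1$, we may also assume that $v$ meets at most one sector in $S$. This is automatic for $p=2$. For odd $p$, the sector distribution of the original stabilizer vector is uniform on an affine subspace. If that subspace omits $0$, it meets $S$ in at most one point. Otherwise every sector component has norm at most $\epsilon$, and we delete all those in $S$. We now prove the bound with $\mathcal E=0$.

The operators $Z(w)$ with $w\in S^\perp$ preserve both $\Psi$ and the conditional law. Averaging over them removes the coherences of $v$ between cosets of $S$. By convexity, we may assume that $v$ lies over one coset. Call $v$ *inside* if this coset is $S$; then $\xi_v$ is a function of $\psi'$. Otherwise call it *outside*; then $\mathbb E[\xi_v\mid\psi']=1$ by (8).

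In either event $\mathbb E[\xi_v\mid\psi]=1$, by averaging over all $Z(w)$ and using (8). This settles the constant test. Write $\mathbb E'$ for expectation given $\psi$ with density $\ell_v$.

*The cases $h\le1$.* If $h=0$, then $k(\varphi,s)=k$. If in addition $J=\alpha$ or $\varphi\in K$, then $\Psi$ is a function of $\psi$, and $\bar\Psi=\Psi$ works. In every other case with $h\le1$ we claim that

$$\mathbb E'[k(\varphi,s)-k+J]\le\gamma+\bar J+O(p^{-k}). \tag{14}$$

Here $\bar J$ is a convex combination, with weights independent of $\psi$, of $\alpha$ and the quantities $\beta G_x$. The index $x$ runs over the stabilizer basis of $K$ defined by the reduction of $L_\varphi$.

If $h=0$ and $\varphi\notin K$, then (5) and (8) give $\mathbb E[G\mid\psi]=p^{-k}$. Hence $\mathbb E'J\le\beta c+\beta p^{-k}$. Since $\beta c=\gamma+\alpha$, (14) holds.

Let $h=1$. A sector-preserving Clifford brings the reduction of $L_\varphi$ to $K'$ into the form used in Lemma 5.1. Indeed, a controlled Pauli and a phase gate turn a label that shifts the added qudit into $X$ on that qudit alone. A Clifford on the other $m$ qudits then diagonalizes the remaining generators. If $\varphi\in K'$, we may also take $\varphi=|+\rangle|x_0\rangle$. If $\varphi\notin K'$, then (5) and (8) give $\mathbb E[G\mid\psi']=p^{-k(\varphi,s)}=O(p^{-k})$.

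If $v$ is outside, the law of $\psi'$ is untilted, and the mean change of $k$ is $-1+O(p^{-k})$. Up to $O(p^{-k})$, the mean of $J=\beta G$ is at most $\beta G_{x_0}$ when $\varphi\in K'$, and at most $\beta c=\gamma+\alpha$ otherwise. Since $\gamma\ge-1$, (14) holds for both kinds of test.

If $v$ is inside, Lemma 5.1 shows that the mean change of $k$ is $c\lambda\pi-1+O(p^{-k})$. If $J=\alpha$ or $\varphi\notin K'$, then $\mathbb E'J\le\alpha+O(p^{-k})$, and (10) gives (14). In the remaining case,

$$\mathbb E'J\le\beta c(1-\zeta\pi)+(1-c)\beta G_{x_0}+O(p^{-k}),$$

and (11) gives (14) with $\bar J=t_2\beta\pi+(c-t_2)\alpha+(1-c)\beta G_{x_0}$.

The change of $k$ is at most one in size, and $e^{\theta k}p^{-k}\le1$. Taylor expansion therefore turns (14) into

$$\mathbb E'\Psi\le(1+\theta\gamma+C_p\theta^2)\,e^{\theta k}(1+\theta\bar J)+C_p. \tag{15}$$

*The case $h\ge2$.* Bound $\Psi$ by $(1+\theta\max(\alpha,\beta))e^{\theta k(\varphi,s)}$. This function is invariant under all Paulis, so we may assume that $v$ lies in one sector $y\ne0$ of $K$. Pass from $K$ to $K'$ by adding $h$ qudits, beginning with direction $y$ if $y\in S$. Only the first extension can be tilted.

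Let $k_i$ be the intersection dimension of the reduced Lagrangians after $i$ steps. The reduction of $L_\varphi$ never contains the $Z$ label of the qudit just added, because $L_\varphi\cap H$ corresponds to $S^\perp$. So Lemma 5.1 applies at every step, after a change of coordinates as above. It gives

$$\mathbb E'e^{\theta k_1}\le\big(1+\theta(c\lambda-1)+\theta^2\big)e^{\theta k}+1,\qquad \mathbb E'e^{\theta k_{i+1}}\le e^{-\theta}\,\mathbb E'e^{\theta k_i}+3\theta\quad(i\ge1).$$

Iteration yields $\mathbb E'e^{\theta k_h}\le e^{-\theta}\mathbb E'e^{\theta k_1}+6$. By (12), inequality (15) holds with $\bar J=\alpha$.

Finally, $e^{\theta k}(1+\theta\bar J)$ agrees on regular states with a mixture, and the additive term in (15) is $C_p\theta^2$ times the constant test. The right side of (15) is thus at most $\kappa$ times a mixture once $C_0\ge2C_p$. □

## 6 Arbitrary measurements

Refine a POVM to rank one. It is then described by a probability law $\nu$ on unit vectors with $\int|v\rangle\langle v|\,d\nu=I/d$. On input (1), its outcome law is $\ell_v(s)\,\nu(dv)$. Every fixed projector $\Pi$ satisfies

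$$\int\|\Pi v\|^2\,d\nu=\operatorname{rank}(\Pi)/d. \tag{16}$$

Suppose each outcome $v$ is assigned a test $\Psi_v$ with state $\varphi_v$. For constant tests take $\varphi_v=|0\rangle$. Write $M_v=L_{\varphi_v}$. We treat separately the outcomes whose Lagrangians $M_v$ are scattered and those whose Lagrangians are clustered. Implied constants in this section may depend on $p$ and $\theta$.

**Lemma 6.1 (Scattered outcomes).** *Let $\Omega$ be a set of outcomes. Suppose that, for every ball of radius $D$, the outcomes $v\in\Omega$ with $M_v$ in the ball have measure at most $\eta$. Then $U=\int_\Omega\ell_v\,p^{k(\varphi_v,\cdot)}\,d\nu$ satisfies*

$$\|U-2\nu(\Omega)\|_2^2=O(p^{-D}+\eta+1/d).$$

*Proof.* Put $N_M=|L_s\cap M|$, and let $M,M'$ be at distance $j$. Among pairs of nonzero labels in $M\times M'$, there are $d^2/p+O(d^2p^{-j})$ independent commuting pairs and $O(dp^{-j})$ dependent pairs. Lemma 2.1(iii) gives

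$$\mathbb EN_M=2+O(1/d),\qquad \mathbb EN_MN_{M'}=4+O(p^{-j}). \tag{17}$$

Condition on a nonzero label $P$ lying in $L_s$. Then $L_s/\langle P\rangle$ is a uniform Lagrangian in $P^\perp/\langle P\rangle$. Put $w_M(P)=1+(p-1)\mathbf 1[P\in M]$. The count $N_M$ is $w_M(P)$ times the corresponding count for $((M\cap P^\perp)+\langle P\rangle)/\langle P\rangle$. The two quotient Lagrangians are at distance at least $j-2$. Applying (17) to them gives

$$\mathbb E[N_MN_{M'}\mid P\in L_s]=w_M(P)\,w_{M'}(P)\,\big(4+O(p^{-j})\big).$$

Put $\hat v(P)=\langle v|W(P)|v\rangle$. Averaging over the eigenvalues of $s$, with $L_s$ fixed, sends $\ell_v$ to $1$ and $\ell_v\ell_{v'}$ to $1+c^2\sum_{P\in L_s\setminus0}\hat v(P)\overline{\hat v'(P)}$. Moreover $\sum_P|\hat v(P)\hat v'(P)|\le d$. For $M=M_v$ and $M'=M_{v'}$ it follows that

$$\mathbb E[\ell_vN_M\,\ell_{v'}N_{M'}]=4+O(p^{-j})+\frac{4c^2}d\sum_P\hat v(P)\overline{\hat v'(P)}\,w_M(P)\,w_{M'}(P).$$

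Expand the weights. We obtain sums over all labels, over $M$, over $M'$ and over $M\cap M'$. After division by $d$, the first is $|\langle v|v'\rangle|^2$. The second is $\sum_x|\langle x|v\rangle|^2|\langle x|v'\rangle|^2$ in the eigenbasis of $M_v$, and the third is the same expression for $M_{v'}$. These three are nonnegative and have mean $1/d$ under $\nu\otimes\nu$. The fourth has modulus at most $p^{-j}$.

Pairs in $\Omega^2$ with $j\le D$ have measure at most $\eta$. Thus $\mathbb EU^2=4\nu(\Omega)^2+O(p^{-D}+\eta+1/d)$, while $\mathbb EU=2\nu(\Omega)+O(1/d)$. □

Call a function *local to $K$* if it vanishes on irregular states and otherwise depends only on the reduction to $K$.

**Lemma 6.2 (Clustered outcomes).** *For every integer $D\ge0$ and every $\epsilon>0$, there are $m$ and $n_0$ such that the following holds for all $n\ge n_0$, uniformly in the measurement and the tests. If the $M_v$, $v\in\Omega$, lie in one ball of radius $D$, then $U=\int_\Omega\ell_v\Psi_v\,d\nu$ is within $L^2$ distance $\epsilon$ of a function local to some block of size $m$.*

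*Proof.* Take the center of the ball to be the diagonal Lagrangian. Each $\varphi_v$ is then supported on an affine subspace of dimension at most $D$. The basis vectors in any affine subspace span a block, whose sectors are the parallel cosets.

For $0<\delta<1$, split $v=v^\sharp+v^\flat$, where $v^\sharp$ keeps the coordinates with $|v_x|^2>\delta$. There are at most $1/\delta$ of these. Put

$$B_v=|v\rangle\langle v|-|v^\sharp\rangle\langle v^\sharp|=|v\rangle\langle v^\flat|+|v^\flat\rangle\langle v^\sharp|.$$

Then $\xi_v=\xi_{v^\sharp}+\operatorname{tr}B_v+Q_{B_v}$.

*Step 1: the function $R=\int_\Omega Q_{B_v}\Psi_v\,d\nu$ is small.* Its squared norm is the integral over $v,v'\in\Omega$ of

$$\mathbb E[Q_BQ_{B'}\Psi_v\Psi_{v'}],\qquad B=B_v,\quad B'=B_{v'}. \tag{18}$$

Fix $m_1>2D$. Choose a block $K_1$ of size $m_1$, spanned by basis vectors, that contains $\varphi_v$ and $\varphi_{v'}$. Write $B_{yz}$ for the part of $B$ between sectors $y$ and $z$. Obtain $B^\circ$ by deleting every $B_{yz}$ with $z\in\mathbb F_p^\times y$. This includes all diagonal parts.

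Each sector component of $v^\flat$ has squared norm at most $p^{m_1}\delta$. Hence $\|B-B^\circ\|_{\rm HS}=O_{m_1}(\sqrt\delta)$. By Lemma 2.1, replacing $Q_B$ by $Q_{B^\circ}$ in (18) costs $O_{m_1}(\sqrt\delta)$. By Hölder's inequality with exponents $2,4,4$, discarding irregular states then costs $O(p^{-m_1/4})$.

On regular states, $\Psi_v\Psi_{v'}$ is a function of the reduction $\psi$, and

$$Q_{B^\circ}=p^{m_1}\sum_{z\notin\mathbb F_p^\times y}\langle\psi_y|B_{yz}|\psi_z\rangle.$$

Expand $Q_{B'}$ likewise over all pairs $(y',z')$. Its constant term contributes nothing to the conditional mean of the product, since $y\ne z$.

Average the other terms over diagonal Cliffords on the sector register. Among their phases are $\omega^{w\cdot y}$ and $\omega^{(w\cdot y)^2}$ for odd $p$, and $i^{(w\cdot y\bmod2)}$ for $p=2$. A term therefore survives only if the multisets $\{w\cdot y,w\cdot y'\}$ and $\{w\cdot z,w\cdot z'\}$ agree for every $w$. By Fourier inversion this means $\{y,y'\}=\{z,z'\}$, so $(y',z')=(z,y)$.

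For each retained pair, either $y$ and $z$ are linearly independent or exactly one is zero. Equation (8) now gives

$$\mathbb E[Q_{B^\circ}Q_{B'}\mid\psi]=\operatorname{tr}\big((I+\Theta)B^\circ(I+\Theta)B'\big),\qquad \Theta=p^{m_1}|0,\psi\rangle\langle0,\psi|-\Pi_{K_1}.$$

Since $\Theta B^\circ\Theta=0$, this is $O_{m_1}(\sqrt\delta+\|BB'\|_{\rm tr})$. The trace norm is at most the sum of the four overlap moduli between $\{v,v^\sharp\}$ and $\{v',v'^\sharp\}$. By (16), each has mean square at most $1/(\delta d)$ under $\nu\otimes\nu$. For $\langle v^\sharp|v'^\sharp\rangle$, use the projector onto the coordinates kept in $v^\sharp$. Altogether,

$$\|R\|_2^2\le O(p^{-m_1/4})+O_{m_1}\big(\sqrt\delta+(\delta d)^{-1/2}\big).$$

Choosing $m_1$, then $\delta$, then $n_0$, makes $\|R\|_2\le\epsilon/3$.

*Step 2: the rest is nearly local.* We have

$$U-cR=\int\mathbf 1_\Omega(v)\,\big(1-c+c\operatorname{tr}B_v+c\,\xi_{v^\sharp}\big)\Psi_v\,d\nu.$$

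Each integrand has $L^4$ norm $O(1)$. The average of $N$ independently sampled integrands has expected squared $L^2$ error $O(1/N)$. So for $N=O(\epsilon^{-2})$, some such average is within $\epsilon/3$ of $U-cR$.

For the sampled outcomes in $\Omega$, the supports of all $\varphi_v$ and $v^\sharp$ lie in an affine subspace of dimension at most $N(D+1+1/\delta)$. Enlarge it to a fixed dimension $m$, increasing $n_0$ if needed, and let $K$ be its block. On regular states the sampled average depends only on the reduction to $K$. Setting it to zero on the other states costs $O(p^{-m/4})$ in $L^2$, which is at most $\epsilon/3$ for large $m$. □

For a function $\Lambda\ge0$ on stabilizer states, define

$$\Phi(\Lambda)=\max_{\Psi\text{ a test}}\mathbb E[\Lambda\Psi].$$

**Proposition 6.3 (One arbitrary measurement).** *Fix $p,c,\theta$ and $\Gamma<\infty$. As $n\to\infty$,*

$$\int\Phi(\Lambda\ell_v)\,d\nu\le\kappa\,\Phi(\Lambda)+o(1),$$

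*uniformly over $\Lambda\ge0$ with $\|\Lambda\|_2\le\Gamma$ and over all measurements allowed in the case at hand.*

*Proof.* Let $\Psi_v$ attain $\Phi(\Lambda\ell_v)$. Given $\epsilon>0$, choose $D$ and $0<\eta\le1$ so that the norm in Lemma 6.1 is at most $\epsilon$ for large $n$.

Let $\Omega_1$ consist of the outcomes with constant tests. While some ball of radius $D$ contains $M_v$ for a set of remaining outcomes of measure greater than $\eta$, remove that set as a further cluster. This produces at most $2/\eta$ clusters $\Omega_i$, $i\ge1$, and a scattered remainder $\Omega_0$. With $U_i=\int_{\Omega_i}\ell_v\Psi_v\,d\nu$, the quantity to be bounded is $\sum_i\mathbb E[\Lambda U_i]$.

Nonconstant tests are at most $2p^k$, and the constant test is at least $4$. Lemma 6.1 gives

$$\mathbb E[\Lambda U_0]\le4\nu(\Omega_0)\,\mathbb E\Lambda+2\Gamma\epsilon\le\nu(\Omega_0)\Phi(\Lambda)+2\Gamma\epsilon.$$

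For $i\ge1$, apply Lemma 6.2 with accuracy $\epsilon\eta$ to obtain a block of size $m$. The orthogonal projection of $U_i$ onto the functions local to this block is $\mathbf 1_{\rm regular}\,\mathbb E[U_i\mid\psi]$. It is therefore within $\epsilon\eta$ of $U_i$. Apply Proposition 5.3 to each $v\in\Omega_i$, and bound the integrated error by (16). This yields

$$\mathbb E[\Lambda U_i]\le\kappa\,\nu(\Omega_i)\Phi(\Lambda)+\Gamma\epsilon\eta+O\big(\Gamma p^{(m-n)/2}\big).$$

The sum over all $i$ is at most $\kappa\Phi(\Lambda)+4\Gamma\epsilon+o(1)$, and $\epsilon$ was arbitrary. □

## 7 A fixed-budget theorem for all protocols

**Theorem 7.1 (Exponential-moment barrier).** *In case L or S, fix $T$ and $0<\theta\le1/2$. Uniformly over the allowed $T$-copy protocols,*

$$\mathbb E\,e^{\theta k(\varphi,s)}\le\theta^{-2}\max(1,\,1+\theta\gamma+C_0\theta^2)^T+o(1)\qquad(n\to\infty).$$

*Proof.* By convexity we may fix the protocol's internal randomness. Refine its measurements to rank one, using stabilizer vectors for a stabilizer protocol. Let $\mathbb E_0$ denote expectation over the outcomes $v_1,\dots,v_T$ when the input is $I/d$. On input (1), the first $t$ outcomes have likelihood ratio $\Lambda_t(s)=\prod_{i\le t}\ell_{v_i}(s)$.

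Hölder's inequality and Lemma 2.1(ii) bound $\|\Lambda_t\|_2$ in terms of $p$ and $T$, for every transcript. Proposition 6.3 therefore gives

$$\mathbb E_0\Phi(\Lambda_{t+1})\le\kappa\,\mathbb E_0\Phi(\Lambda_t)+o(1).$$

Since $\mathbb Ep^k<2$ for a fixed candidate, $\Phi(\Lambda_0)=\theta^{-2}$. The function $e^{\theta k(\varphi,\cdot)}$ is dominated by a test, so $\mathbb Ee^{\theta k}\le\mathbb E_0\Phi(\Lambda_T)$. □

*Proof of Theorem 1.2.* We first remove the restriction in case S. By (13), the weight $c'=1/(1+\zeta)$ is below $c_{\rm S}$. A protocol for $c<c'$ can be run at weight $c'$ by replacing each copy with $I/d$ with probability $1-c/c'$. This preserves both protocol classes, so the subcritical bounds at $c'$ apply at $c$.

If $\gamma<0$, take $\theta=\min(1/2,|\gamma|/C_0)$, so that $\kappa=1$. Markov's inequality gives (4). Jensen's inequality bounds $\limsup_n\sup\mathbb Ek$ independently of $T$, which gives (3).

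If $\gamma\ge0$, take $\theta=\sqrt{(\log T)/T}$ for large $T$. Jensen's inequality gives

$$\limsup_{n\to\infty}\ \sup\ \mathbb Ek\le\gamma T+O\big(\sqrt{T\log T}\big).$$

It remains to attain this rate. Start from a fixed frame. Then $\mathbb Ep^k<2$, and each round of either update changes $k$ by at most one. Over a fixed number of rounds, $\mathbb Ep^{-r/2}$ thus tends to zero as $n\to\infty$.

In case L, summing (7) with $F\ge c$ shows that the line update achieves $\mathbb Ek\ge\gamma_{\rm L}T-\beta-o(1)$.

In case S, use the difference update of [1], which is a stabilizer protocol with two copies per round. By [2, Theorem 3.1], at rank $r\ge1$ it raises $k$ by one with probability at least $c^2(1-p^{-r})/p$ and lowers it by one with probability at most $1-c^2$. Otherwise $k$ is unchanged. Hence it achieves $\mathbb Ek\ge2\gamma_{\rm S}\lfloor T/2\rfloor-o(1)$. □

## 8 Interpretation and scope

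Away from the boundaries, the new threshold comes from a simple balance. A round with $G=1$ gains a generator with probability $c/p$ and loses one with probability $1-c$. With probability $c/p^2$, it also makes the candidate orthogonal to the target. Repairing this takes $1/c$ rounds on average, each of which loses a generator. The net gain is $c/p-(1-c)-1/p^2$, which vanishes at $c_{\rm L}$.

Lemma 5.1 shows why the term $1/p^2$ cannot be reduced. A typical outcome has no weight on the sector that is already known. At most $p-1$ of the $p$ sectors on a line can therefore interfere. For stabilizer measurements, and for all qubit measurements, only one is available. In particular, when $p$ is odd and $c_{\rm L}<c<c_{\rm S}$, a positive rate in (3) requires non-stabilizer measurements.

The two main theorems have different ranges. Theorem 1.1 and Corollary 4.2 describe complete learning at finite $n$. In the critical and subcritical regimes they give orders of growth; we have not computed analogues of the exact constants in [2]. Theorem 1.2 covers all adaptive single-copy protocols with stabilizer outputs, but it fixes the number of copies before $n$ grows. It is therefore not a lower bound against polynomial-time learners that use polynomially many copies. We leave open whether such a learner exists below $\sqrt{2/3}$ for qubits, or below $c_{\rm L}$ for odd $p$.
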